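\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\bbF}{\mathbb F}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcD}{\mathcal D}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcG}{\mathcal G}
\newcommand{\mcH}{\mathcal H}
\newcommand{\mcP}{\mathcal P}
\newcommand{\mcT}{\mathcal T}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcV}{\mathcal V}
\newcommand{\vecv}{\mathbf v}
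\newcommand{\ett}{\mathbf 1}
\newcommand{\esssup}{\mathop{\mathrm{ess\,sup}}}
\newcommand{\cadlag}{c\`adl\`ag}

\begin{document}

\title{A Short Existence Proof for Infinite Horizon Impulse Control\\ with an Admissible Reward Pair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Perninge on non-Markovian impulse control in infinite horizon: if the reward and the intervention cost form an admissible pair, then an optimal control exists and is generated by a unique family of interconnected Snell envelopes. Admissibility consists of $L^2$-bounds, a positive lower bound for the cost on compact time intervals, a vanishing effect of late interventions, and regularity of the cost and of the values with a bounded number of interventions. One $L^1$-estimate and a maximal inequality replace both the Picard iteration and the truncation of the horizon. We also show that an auxiliary assertion of the original paper, square integrability of the running supremum of the envelopes, can fail. We prove it for every exponent below two.
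\end{abstract}

\section{Introduction}
In an impulse control problem a system is steered by isolated actions. The controller chooses stopping times $\tau_1\leq\tau_2\leq\cdots$ and impulses $\beta_1,\beta_2,\ldots$ in a compact set $U\subset\R^m$. In the classical discounted formulation the aim is to maximize
\begin{equation*}
\E\bigg[\int_0^\infty e^{-\rho s}\phi(s,X^u_s)ds-\sum_{j=1}^Ne^{-\rho\tau_j}\ell(\tau_j,X^u_{\tau_j-},\beta_j)\bigg],
\end{equation*}
where $X^u$ is the state under the control $u=(\tau_j,\beta_j)_j$ and $N\leq\infty$ counts the interventions.

For Markovian states the usual tool is a quasi-variational inequality \cite{BL,OS}. Without the Markov property one works with systems of Snell envelopes. This was done for optimal switching in \cite{DHP} and for impulse control in \cite{DHH}. Later work treats switching with memory \cite{PSwitch}, execution delay in infinite horizon \cite{DHHZ}, and functional differential equations in finite horizon \cite{JP}.

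Perninge \cite{P} dispensed with the state altogether and studied the functional
\begin{equation}\label{eq:J}
J(u):=\E\bigg[\varphi(u)-\sum_{j=1}^Nc(\tau_1,\ldots,\tau_j;\beta_1,\ldots,\beta_j)\bigg],
\end{equation}
where $\varphi$ and $c$ are random functions of the list of interventions. The main result of that paper (Theorem 3.3 together with Proposition 4.7; we follow the numbering of the arXiv version) concerns \emph{admissible} pairs $(\varphi,c)$, see Definition~\ref{def:adm} below. It says that $J$ then has a maximizer, which is read off from a unique system of Snell envelopes called a \emph{verification family}. Impulse control of L\'evy driven functional differential equations is treated in \cite[Section 5]{P} by checking admissibility. We neither use nor reprove that application.

In \cite{P}, as in \cite{DHP,JP}, the family is built by Picard iteration, and each iterate has to be identified with the value of a restricted control problem. To obtain uniform convergence of the iterates, \cite{P} introduces a second sequence of families with truncated horizon and compares the two through pathwise estimates of conditional essential suprema. A separate dyadic approximation handles suprema over $U$.

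Our proof has none of these steps. We start from the value of the unrestricted problem and use two facts.
\begin{itemize}
\item Allowing only $k$ further interventions lowers the \emph{expected} value by at most $\epsilon_k$, where $\epsilon_k\to0$ does not depend on the starting time or on the past interventions (Lemma~\ref{lem:trunc}).
\item For the random fields in question, an $L^1$-bound at all stopping times and impulses controls the supremum in probability (Lemma~\ref{lem:H}).
\end{itemize}
By the Borel--Cantelli lemma the value therefore inherits the regularity assumed for finitely many interventions, and classical optimal stopping finishes the proof. Quasi-left continuity of the filtration and the hypothesis on truncated horizons, both assumed in \cite{P}, are not needed.

Several ingredients come from earlier work. The verification argument follows \cite{DHP,DHH,P}. Bounding the number of interventions by their cost is standard. It appears in \cite[Lemma 4.5]{P}, as does the device of selecting an impulse at a hitting time. Defining the value first and then reducing to a single stopping problem is the approach of Kobylanski, Quenez and Rouy-Mironescu \cite{KQR} to multiple stopping. Our contribution is to show that the two facts above suffice to pass to infinitely many interventions.

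Our statement departs from \cite{P} in two respects, neither of which affects the existence or the form of the optimal control. First, we specify the times at which a control can be continued without losing adaptedness, which \cite{P} leaves implicit (Remark~\ref{rem:hist}). Second, \cite{P} requires the running suprema of a verification family to be bounded in $L^2$. Under the hypotheses of \cite{P} such a family need not exist (Example~\ref{ex}). We use the $L^2$-bound at stopping times instead, and recover the bound on the suprema in $L^p$ for all $p<2$.

Section~\ref{sec:prel} sets up the problem and proves the two estimates. Section~\ref{sec:ver} contains the verification theorem and Section~\ref{sec:ex} constructs the family. Section~\ref{sec:sup}, which the existence proof does not use, deals with the running supremum.

\section{Preliminaries}\label{sec:prel}
Fix a complete probability space $(\Omega,\mcG,\Prob)$ and a filtration $\bbF=(\mcF_t)_{t\geq0}$ of sub-$\sigma$-fields of $\mcG$ that satisfies the usual conditions, with $\mcF_\infty:=\bigvee_t\mcF_t$. Relations between random variables hold $\Prob$-a.s. Our notation is as follows.
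\begin{itemize}
\item $\mcP_\bbF$ is the progressive $\sigma$-field and $\|\cdot\|_p$ is the norm of $L^p(\Prob)$.
\item $\mcT$ is the set of $[0,\infty]$-valued stopping times and $\mcT_\eta:=\{\tau\in\mcT:\tau\geq\eta\}$. The set of $U$-valued $\mcF_\tau$-measurable random variables is $\mcA(\tau)$.
\item $\mcD$ is the set of finite or infinite lists $\vecv=(t_j,b_j)_{j\leq n}$ in $\R_+\times U$ with $t_1\leq t_2\leq\cdots$. The list $[\vecv]_k$ consists of the first $k\wedge n$ entries of $\vecv$. For $n<\infty$, the list $\vecv\circ\vecv'$ is $\vecv$ followed by the entries $(t'_j\vee t_n,b'_j)$, where $t_0:=0$.
\item A \emph{control} is a sequence $u=(\tau_j,\beta_j)_{j\geq1}$ with $\tau_j\in\mcT$ non-decreasing and $\beta_j\in\mcA(\tau_j)$. We identify it with the random list of its $N:=\#\{j:\tau_j<\infty\}$ entries at finite times. In particular, a single pair $(\tau,\beta)$ is the empty list on $\{\tau=\infty\}$.
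\item $\mcU$ is the set of controls, $\mcU_\eta:=\{u\in\mcU:\tau_1\geq\eta\}$ and $\mcU^k_\eta:=\{u\in\mcU_\eta:N\leq k\}$.
\end{itemize}

\begin{defn}\label{def:hist}
A \emph{history} is a control $v$ with finitely many interventions a.s., together with a \emph{starting time} $\theta_v\in\mcT$ such that $v\circ u\in\mcU$ for all $u\in\mcU_{\theta_v}$. The set of histories is denoted by $\mcV$.
\end{defn}

The empty control $\emptyset$ is a history with starting time $0$. If $v\in\mcV$, $\tau\in\mcT_{\theta_v}$ and $\beta\in\mcA(\tau)$, then $v\circ(\tau,\beta)$ is a history with starting time $\tau$, because $\circ$ is associative. Likewise, for $u\in\mcU_{\theta_v}$ and $k\geq1$, we regard $v\circ[u]_k$ as a history with starting time $\tau_k$.

\begin{rem}\label{rem:hist}
Any stopping time that does not precede the last intervention of $v$ is a starting time. So is $0$, if the time of that intervention is a stopping time. Some restriction is needed for the recursion in \cite{P} to stay among controls: if $v$ acts only at time $1$ and only on an event outside $\mcF_0$, then $v\circ(0,b)$ is not adapted. We use adaptedness of $v\circ u$ only to invoke the hypotheses below. If those are read as covering non-adapted concatenations too, the same proofs give the processes of Section~\ref{sec:ver} on all of $[0,\infty]$.
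\end{rem}

\begin{defn}\label{def:H}
For $\theta\in\mcT$, let $\mcH_\theta$ be the set of $\mcP_\bbF\otimes\mcB(U)$-measurable maps $h:\Omega\times\R_+\times U\to\R$ such that:
\begin{enumerate}[(H1)]
\item a.s., $\lim_{t'\searrow t}\sup_{b\in U}|h(t',b)-h(t,b)|=0$ for all $t\in[\theta,\infty)$;
\item a.s., $h(t,\cdot)$ is upper semi-continuous for all $t\in[\theta,\infty)$;
\item if $\tau_n\nearrow\tau$ in $\mcT_\theta$, then $\limsup_n\sup_{b\in U}\{h(\tau_n,b)-h(\tau,b)\}\leq0$ on $\{\tau<\infty\}$.
\end{enumerate}
\end{defn}

\subsection{Problem formulation}
The data are $\mcG\otimes\mcB(\mcD)$-measurable maps $\varphi:\Omega\times\mcD\to\R$ and $c:\Omega\times\mcD\to\R_+$. For $v\in\mcV$ and $u\in\mcU_{\theta_v}$, the cost and the gain of continuing $v$ by $u$ are
\begin{equation*}
C(v,u):=\sum_{j=1}^Nc(v\circ[u]_j),\qquad G(v,u):=\varphi(v\circ u)-C(v,u).
\end{equation*}
Thus $J(u)=\E[G(\emptyset,u)]$. For $\eta\in\mcT_{\theta_v}$ and $k\geq0$ we define the values
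\begin{equation*}
V(v,\eta):=\esssup_{u\in\mcU_\eta}\E[G(v,u)|\mcF_\eta],\qquad V_k(v,\eta):=\esssup_{u\in\mcU^k_\eta}\E[G(v,u)|\mcF_\eta].
\end{equation*}
We write $M^v$ for the \cadlag{} martingale $M^v_t:=\E[\varphi(v)|\mcF_t]$, which is the value of doing nothing more.

\begin{defn}\label{def:adm}
The pair $(\varphi,c)$ is \emph{admissible} if the following hold.
\begin{enumerate}[(i)]
\item There is a constant $K$ with $\|\varphi(u)\|_2\leq K$ and $\|c(u)\|_2\leq K$ for all $u\in\mcU$. There is a deterministic non-increasing function $\delta:\R_+\to(0,\infty)$ such that, a.s., $c(\vecv)\geq\delta(t_n)$ for all non-empty finite lists $\vecv$.
\item For each $v\in\mcV$ and $k\geq0$ there are maps $\chi^{v,k}$ and $-c^v$ in $\mcH_{\theta_v}$ such that, for all $\tau\in\mcT_{\theta_v}$ and $\beta\in\mcA(\tau)$,
\begin{equation*}
\chi^{v,k}(\tau,\beta)=V_k(v\circ(\tau,\beta),\tau),\qquad c^v(\tau,\beta)=\E[c(v\circ(\tau,\beta))|\mcF_\tau]\qquad\text{on }\{\tau<\infty\}.
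\end{equation*}
\item $\gamma(T):=\sup\big\{\|\varphi(v\circ u)-\varphi(v)\|_2:v\in\mcV,\ u\in\mcU_{\theta_v\vee T}\big\}$ tends to $0$ as $T\to\infty$.
\end{enumerate}
\end{defn}

\begin{rem}\label{rem:compare}
Pairs that are admissible in the sense of \cite[Definition 2.3]{P} satisfy these conditions. Two points need comment.

In \cite{P} the identities in (ii) are stated for $b\in U$, with an exceptional set independent of $b$. This means that a random $\beta\in\mcA(\tau)$ may be inserted, which is the form in which the condition is verified there (see the end of the proof of \cite[Lemma 5.8]{P}).

The class $\mcH_\bbF$ of \cite{P} is contained in every $\mcH_\theta$. Its definition imposes (H3) only for announcing sequences, but this is no weaker. Given $\tau_n\nearrow\tau$, put $A:=\{\tau_n<\tau\text{ for all }n\}$. The times equal to $\tau_n\wedge n$ on $\{\tau_n<\tau\}$ and to $n$ elsewhere announce the time equal to $\tau$ on $A$ and to $\infty$ elsewhere, while off $A$ we have $\tau_n=\tau$ eventually. Members of $\mcH_\bbF$ must also be uniformly integrable along stopping times and have certain pathwise limits. We do not use these two properties.
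\end{rem}

\noindent\textbf{Problem 1.} For an admissible pair $(\varphi,c)$, find $u^*\in\mcU$ with $J(u^*)=\sup_{u\in\mcU}J(u)$.

\medskip
From now on $(\varphi,c)$ is admissible. Note that $\gamma(T)\leq2K$ for all $T\geq0$. The first lemma shows that only controls of bounded expected cost matter.

\begin{lem}\label{lem:max}
Let $v\in\mcV$ and $\eta\in\mcT_{\theta_v}$. There is a \emph{maximizing sequence} $(u^n)$ in $\mcU_\eta$, by which we mean that
\begin{equation*}
\E[C(v,u^n)]\leq2K\qquad\text{and}\qquad M^v_\eta\leq\E[G(v,u^n)|\mcF_\eta]\nearrow V(v,\eta).
\end{equation*}
Moreover, $\|V(v,\eta)-M^v_\eta\|_2\leq\gamma(T)$ whenever $\eta\geq T$. In particular, $\|V(v,\eta)\|_2\leq3K$.
\end{lem}

\begin{proof}
If $u,u'\in\mcU_\eta$ and $A\in\mcF_\eta$, then using $u$ on $A$ and $u'$ off $A$ defines a control in $\mcU_\eta$. The family $\{\E[G(v,u)|\mcF_\eta]:u\in\mcU_\eta\}$ is therefore stable under pairwise maxima. Its essential supremum is then the limit of an increasing sequence in the family \cite[Proposition VI-1-1]{N}, which we may start with the empty control. Along this sequence,
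\begin{equation*}
0\leq\E[G(v,u^n)|\mcF_\eta]-M^v_\eta=\E[\varphi(v\circ u^n)-\varphi(v)|\mcF_\eta]-\E[C(v,u^n)|\mcF_\eta].
\end{equation*}
Taking expectations bounds the cost. Dropping the last term, and using Jensen's inequality and monotone convergence, gives the $L^2$-bound.
\end{proof}

The next lemma is the main estimate. If the $k$th intervention comes early, then much has been paid. If it comes late, then what follows has little effect.

\begin{lem}\label{lem:trunc}
Let $v\in\mcV$ and let $u\in\mcU_{\theta_v}$ satisfy $\E[C(v,u)]\leq a<\infty$. Then $\tau_k\to\infty$ and, for $k\geq1$,
\begin{equation}\label{eq:trunc}
\|\varphi(v\circ u)-\varphi(v\circ[u]_k)\|_1\leq\epsilon_k(a):=\inf_{T>0}\Big\{\gamma(T)+2K\Big(\frac{a}{k\,\delta(T)}\Big)^{1/2}\Big\}.
\end{equation}
The numbers $\epsilon_k(a)$ do not depend on $v$ or $u$, and they tend to $0$ as $k\to\infty$.
\end{lem}

\begin{proof}
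Let $\sigma<\infty$ be the time of the last intervention of $v$, with $\sigma:=0$ if there is none. Put $A:=\{\tau_k\vee\sigma\leq T\}$. On $A$ we have $C(v,u)\geq k\delta(T)$, so
\begin{equation*}
\Prob[A]\leq\frac{a}{k\,\delta(T)}.
\end{equation*}
Since $T$ is arbitrary and $\sigma$ is finite, this shows that $\tau_k\to\infty$.

Now let $v_k:=v\circ[u]_k$ and $w:=(\tau_{k+j}\vee T,\beta_{k+j})_{j\geq1}\in\mcU_{\tau_k\vee T}$. Off $A$, either $\tau_k=\infty$ or the last intervention of $v_k$ comes after $T$. In both cases $v\circ u=v_k\circ w$. Hence
\begin{equation*}
|\varphi(v\circ u)-\varphi(v_k)|\leq|\varphi(v_k\circ w)-\varphi(v_k)|+\ett_A|\varphi(v\circ u)-\varphi(v_k)|,
\end{equation*}
and \eqref{eq:trunc} follows from the Cauchy--Schwarz inequality. Finally, $\limsup_k\epsilon_k(a)\leq\gamma(T)$ for every $T$.
\end{proof}

\subsection{The Snell envelope}
A process $R$ on $[\theta,\infty]$ is understood as the process $(R_{t\vee\theta})$ in the filtration $(\mcF_{t\vee\theta})$. We need the following classical theorem on a single stopping time; see \cite[Chapter II]{EK}, \cite[Appendix I]{DM2} and \cite{KQ}.\footnote{It is often stated for $R\geq0$. The general case follows by adding a uniformly integrable martingale that dominates $-R$.}

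\begin{thm}\label{thm:Snell}
Let $R$ be adapted and right-continuous on $[\theta,\infty]$, with $\{R_\tau:\tau\in\mcT_\theta\}$ uniformly integrable.
\begin{enumerate}[(i)]
\item There is a \cadlag{} supermartingale $Y\geq R$ on $[\theta,\infty]$, the Snell envelope of $R$, such that
\begin{equation*}
Y_\eta=\esssup_{\tau\in\mcT_\eta}\E[R_\tau|\mcF_\eta]\qquad\text{for all }\eta\in\mcT_\theta.
\end{equation*}
\item If $\limsup_n\E[R_{\tau_n}]\leq\E[R_\tau]$ whenever $\tau_n\nearrow\tau$ in $\mcT_\theta$, then this supremum is attained at the stopping time $\inf\{t\geq\eta:Y_t=R_t\}$.
\end{enumerate}
\end{thm}

\subsection{Measurable selection and the class $\mcH_\theta$}
We also use the projection and section theorem \cite[Chapter III]{DM1}.

\begin{thm}\label{thm:sel}
Let $\mcE\subset\mcG$ be a $\sigma$-field containing the null sets, and let $A\in\mcE\otimes\mcB(U)$. The projection of $A$ onto $\Omega$ belongs to $\mcE$, and there is an $\mcE$-measurable $\beta:\Omega\to U$ with $(\omega,\beta(\omega))\in A$ for almost every $\omega$ in this projection.
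\end{thm}

In particular, the supremum over $U$ of an $\mcE\otimes\mcB(U)$-measurable function is $\mcE$-measurable.

\begin{lem}\label{lem:H}
\begin{enumerate}[a)]
\item $\mcH_\theta$ is closed under sums and under a.s.\ uniform limits on $[\theta,\infty)\times U$.
\item For $h\in\mcH_\theta$, the process $h^*_t:=\sup_{b\in U}h(t,b)$ is finite, adapted and right-continuous on $[\theta,\infty)$. If $\tau_n\nearrow\tau$ in $\mcT_\theta$, then $\limsup_nh^*_{\tau_n}\leq h^*_\tau$ on $\{\tau<\infty\}$. For each $\tau\in\mcT_\theta$ there is a $\beta\in\mcA(\tau)$ with $h(\tau,\beta)=h^*_\tau$ on $\{\tau<\infty\}$.
\item If $f$ is the difference of two members of $\mcH_\theta$ and $\lambda>0$, then
\begin{equation*}
\Prob\Big[\sup_{t\geq\theta,\,b\in U}|f(t,b)|>2\lambda\Big]\leq\frac1\lambda\sup_{\tau\in\mcT_\theta,\,\beta\in\mcA(\tau)}\E\big[\ett_{[\tau<\infty]}|f(\tau,\beta)|\big].
\end{equation*}
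\end{enumerate}
\end{lem}

\begin{proof}
Each of (H1)--(H3) passes to sums and to uniform limits, which gives a).

For b), the supremum is attained by (H2) and compactness, and $h^*$ is adapted by Theorem~\ref{thm:sel}. The inequality $h^*_s-h^*_t\leq\sup_b\{h(s,b)-h(t,b)\}$ turns (H1) and (H3) into the two regularity statements. To get $\beta$, apply Theorem~\ref{thm:sel} with $\mcE=\mcF_\tau$ to the set $\{\tau<\infty,\ h(\tau,b)=h^*_\tau\}$.

For c), the $[0,\infty]$-valued process $D_t:=\sup_b|f(t,b)|$ is adapted and right-continuous on $[\theta,\infty)$ for the same reasons. So $\tau:=\inf\{t\geq\theta:D_t>2\lambda\}$ is a stopping time, and $D_\tau\geq2\lambda$ on $\{\tau<\infty\}$, which is the event to be estimated. Theorem~\ref{thm:sel} provides $\beta\in\mcA(\tau)$ with $|f(\tau,\beta)|>\lambda$ on this event. Markov's inequality concludes the proof.
\end{proof}

\section{A verification theorem}\label{sec:ver}
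The optimal control will be described in terms of the following object.

\begin{defn}\label{def:VF}
A \emph{verification family} is a family of \cadlag{} supermartingales $Y^v$ on $[\theta_v,\infty]$, indexed by $v\in\mcV$, with the following properties.
\begin{enumerate}[a)]
\item For each $v$ there is an $h^v\in\mcH_{\theta_v}$ such that $h^v(\tau,\beta)=Y^{v\circ(\tau,\beta)}_\tau$ on $\{\tau<\infty\}$, for all $\tau\in\mcT_{\theta_v}$ and $\beta\in\mcA(\tau)$.
\item $Y^v_\eta=\esssup_{\tau\in\mcT_\eta}\E[R^v_\tau|\mcF_\eta]$ for all $\eta\in\mcT_{\theta_v}$, where
\begin{equation}\label{eq:R}
R^v_t:=\sup_{b\in U}\{h^v(t,b)-c^v(t,b)\}\quad(t<\infty),\qquad R^v_\infty:=M^v_\infty.
\end{equation}
\item $L:=\sup\{\|Y^v_\tau\|_2:v\in\mcV,\ \tau\in\mcT_{\theta_v}\}<\infty$.
\item $d(T):=\sup_{v\in\mcV}\E\big[\sup_{t\in[\theta_v\vee T,\infty]}|Y^v_t-M^v_t|\big]\to0$ as $T\to\infty$.
\end{enumerate}
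\end{defn}

Condition c) is weaker than the bound in \cite[Definition 3.2]{P}. The next theorem therefore applies to every verification family in the sense of \cite{P}.

\begin{thm}\label{thm:ver}
Let $(\varphi,c)$ be admissible and let $(Y^v)_{v\in\mcV}$ be a verification family. Fix $v\in\mcV$ and $\eta\in\mcT_{\theta_v}$. Starting from $v_0:=v$ and $\tau^*_0:=\eta$, choose recursively
\begin{align}
\tau^*_j&:=\inf\{t\geq\tau^*_{j-1}:Y^{v_{j-1}}_t=R^{v_{j-1}}_t\},\label{eq:tau}\\
\beta^*_j&\in\mathop{\arg\max}_{b\in U}\{h^{v_{j-1}}(\tau^*_j,b)-c^{v_{j-1}}(\tau^*_j,b)\}\quad\text{on }\{\tau^*_j<\infty\},\label{eq:beta}
\end{align}
with $\beta^*_j\in\mcA(\tau^*_j)$, and put $v_j:=v_{j-1}\circ(\tau^*_j,\beta^*_j)$. Then $\tau^*_j\to\infty$, and the control $u^*:=(\tau^*_j,\beta^*_j)_{j\geq1}$ satisfies
\begin{equation}\label{eq:ver}
Y^v_\eta=\E[G(v,u^*)|\mcF_\eta]=V(v,\eta).
\end{equation}
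In particular, $Y^v$ and $h^v$ are unique up to indistinguishability from time $\theta_v$ on.
\end{thm}

\begin{proof}
\textbf{Step 1.} We show that Theorem~\ref{thm:Snell}.(ii) applies to $R^v$ for every history $v$. For $\tau\in\mcT_{\theta_v}$ and $\beta\in\mcA(\tau)$,
\begin{equation}\label{eq:one}
R^v_\tau\geq Y^{v\circ(\tau,\beta)}_\tau-\ett_{[\tau<\infty]}\E[c(v\circ(\tau,\beta))|\mcF_\tau],
\end{equation}
with equality when $\beta$ maximizes $(h^v-c^v)(\tau,\cdot)$. Indeed, this is a) on $\{\tau<\infty\}$, and both sides equal $M^v_\infty$ on $\{\tau=\infty\}$. By Lemma~\ref{lem:H}, such a maximizer exists and $R^v$ is adapted and right-continuous. In particular, $\|R^v_\tau\|_2\leq L+K$.

Let $\tau_n\nearrow\tau$ in $\mcT_{\theta_v}$. Then $\limsup_nR^v_{\tau_n}\leq R^v_\tau$ on $\{\tau<\infty\}$ by Lemma~\ref{lem:H}.b). The same holds on $\{\tau=\infty\}$, because $R^v\leq Y^v$ and, by d), $Y^v_t\to M^v_\infty=R^v_\infty$ as $t\to\infty$. Uniform integrability and Fatou's lemma give the inequality in expectation.

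\smallskip
\noindent\textbf{Step 2.} Let $u\in\mcU_\eta$, and write $\tau_0:=\eta$ and $v_j:=v\circ[u]_j$. By b) and \eqref{eq:one},
\begin{equation*}
Y^{v_{j-1}}_{\tau_{j-1}}\geq\E\big[R^{v_{j-1}}_{\tau_j}\big|\mcF_{\tau_{j-1}}\big]\geq\E\big[Y^{v_j}_{\tau_j}-\ett_{[\tau_j<\infty]}c(v_j)\big|\mcF_{\tau_{j-1}}\big].
\end{equation*}
Conditioning on $\mcF_\eta$ and summing over $j\leq k$, we obtain
\begin{equation}\label{eq:tele}
Y^v_\eta\geq\E\big[Y^{v_k}_{\tau_k}-C(v,[u]_k)\big|\mcF_\eta\big].
\end{equation}
For $u=u^*$ all these inequalities are equalities, by Step 1. Taking expectations and letting $k\to\infty$ then gives $\E[C(v,u^*)]\leq2L$.

\smallskip
\noindent\textbf{Step 3.} Suppose that $\E[C(v,u)]<\infty$. By Lemma~\ref{lem:trunc}, $\tau_k\to\infty$ and $\varphi(v_k)\to\varphi(v\circ u)$ in $L^1$. For every $T$,
\begin{equation*}
\|Y^{v_k}_{\tau_k}-M^{v_k}_{\tau_k}\|_1\leq d(T)+(L+K)\,\Prob[\tau_k<T]^{1/2},
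\end{equation*}
so the left-hand side tends to $0$ as $k\to\infty$. Since $\E[M^{v_k}_{\tau_k}|\mcF_\eta]=\E[\varphi(v_k)|\mcF_\eta]$, the right-hand side of \eqref{eq:tele} converges in $L^1$ to $\E[G(v,u)|\mcF_\eta]$.

Applied to $u^*$, this gives $\tau^*_j\to\infty$ and $Y^v_\eta=\E[G(v,u^*)|\mcF_\eta]\leq V(v,\eta)$. Applied to the members of a maximizing sequence, it gives $Y^v_\eta\geq V(v,\eta)$. This proves \eqref{eq:ver}. Uniqueness of $Y^v$ follows by right-continuity, and uniqueness of $h^v$ follows from a) and Lemma~\ref{lem:H}.c).
\end{proof}

\section{Existence}\label{sec:ex}
By \eqref{eq:ver}, the only candidate for a verification family is the value $V$. We first show that it has the required regularity.

\begin{prop}\label{prop:h}
For each $v\in\mcV$ there is an $h^v\in\mcH_{\theta_v}$ such that, for all $\tau\in\mcT_{\theta_v}$ and $\beta\in\mcA(\tau)$,
\begin{equation}\label{eq:h}
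h^v(\tau,\beta)=V(v\circ(\tau,\beta),\tau)\qquad\text{on }\{\tau<\infty\}.
\end{equation}
\end{prop}

\begin{proof}
Take any $w\in\mcV$ and $\eta\in\mcT_{\theta_w}$, and let $(u^n)$ be a maximizing sequence for $V(w,\eta)$. Discarding interventions does not increase the cost, so Lemma~\ref{lem:trunc} gives
\begin{equation*}
\E[G(w,u^n)]\leq\E[G(w,[u^n]_k)]+\epsilon_k(2K)\leq\E[V_k(w,\eta)]+\epsilon_k(2K).
\end{equation*}
Letting $n\to\infty$ and using $V_k\leq V$, we get
\begin{equation}\label{eq:rate}
\|V(w,\eta)-V_k(w,\eta)\|_1\leq\epsilon_k(2K).
\end{equation}

Choose $k_1<k_2<\cdots$ with $\epsilon_{k_n}(2K)\leq4^{-n}$, and put $f_n:=\chi^{v,k_{n+1}}-\chi^{v,k_n}$. Since $V_{k_n}\leq V_{k_{n+1}}\leq V$, the estimate \eqref{eq:rate} with $w=v\circ(\tau,\beta)$ and $\eta=\tau$ shows that $\E[\ett_{[\tau<\infty]}|f_n(\tau,\beta)|]\leq4^{-n}$ for all $\tau$ and $\beta$. By Lemma~\ref{lem:H}.c),
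\begin{equation*}
\Prob\Big[\sup_{t\geq\theta_v,\,b\in U}|f_n(t,b)|>2\cdot2^{-n}\Big]\leq2^{-n}.
\end{equation*}
By the Borel--Cantelli lemma, $\chi^{v,k_n}$ converges a.s.\ uniformly on $[\theta_v,\infty)\times U$. Let $h^v$ be the pointwise limit where it exists in $\R$, and $0$ elsewhere. Then $h^v\in\mcH_{\theta_v}$ by Lemma~\ref{lem:H}.a), and \eqref{eq:h} follows from \eqref{eq:rate}.
\end{proof}

If the maps $\chi^{v,k}$ have the two additional properties that define the class $\mcH_\bbF$ of \cite{P}, then so does $h^v$ from time $\theta_v$ on. Pathwise limits survive uniform convergence, and uniform integrability follows from \eqref{eq:h} and Lemma~\ref{lem:max}.

\begin{thm}\label{thm:ex}
Every admissible pair $(\varphi,c)$ has a verification family.
\end{thm}

\begin{proof}
Take $h^v$ from Proposition~\ref{prop:h} and define $R^v$ by \eqref{eq:R}. For $\tau\in\mcT_{\theta_v}$ and $\beta\in\mcA(\tau)$ put
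\begin{equation*}
Q(\tau,\beta):=V(v\circ(\tau,\beta),\tau)-\ett_{[\tau<\infty]}\E[c(v\circ(\tau,\beta))|\mcF_\tau].
\end{equation*}
This equals $(h^v-c^v)(\tau,\beta)$ on $\{\tau<\infty\}$ and $M^v_\infty$ on $\{\tau=\infty\}$. By Lemma~\ref{lem:H}, $R^v$ is adapted and right-continuous, and $R^v_\tau\geq Q(\tau,\beta)$ with equality for some $\beta$. Thus $\|R^v_\tau\|_2\leq4K$, and we may define $Y^v$ as the Snell envelope of $R^v$. Property b) holds by construction.

We claim that, for $\eta\in\mcT_{\theta_v}$,
\begin{equation}\label{eq:dpp}
Y^v_\eta=\esssup_{\tau\in\mcT_\eta,\,\beta\in\mcA(\tau)}\E[Q(\tau,\beta)|\mcF_\eta]=V(v,\eta).
\end{equation}
The first equality follows from the previous paragraph. For the second, note that $\mcU_\eta$ consists exactly of the controls $(\tau,\beta)\circ u$ with $\tau\in\mcT_\eta$, $\beta\in\mcA(\tau)$ and $u\in\mcU_\tau$, and that
\begin{equation*}
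G(v,(\tau,\beta)\circ u)=G(v\circ(\tau,\beta),u)-\ett_{[\tau<\infty]}c(v\circ(\tau,\beta)).
\end{equation*}
Hence $\E[G(v,(\tau,\beta)\circ u)|\mcF_\tau]$ is at most $Q(\tau,\beta)$, and it increases to $Q(\tau,\beta)$ along a maximizing sequence for $V(v\circ(\tau,\beta),\tau)$. Conditioning on $\mcF_\eta$ and using monotone convergence proves \eqref{eq:dpp}.

Now a) follows from \eqref{eq:h} and \eqref{eq:dpp}, and c) follows from Lemma~\ref{lem:max}. For d), let $Z:=Y^v-M^v$. This process is right-continuous and non-negative, with $Z_\infty=0$. For $\lambda>0$, put $\tau:=\inf\{t\geq\theta_v\vee T:Z_t>\lambda\}$. Lemma~\ref{lem:max} gives $\|Z_\tau\|_2\leq\gamma(T)$, so
\begin{equation}\label{eq:tail}
\Prob\Big[\sup_{t\geq\theta_v\vee T}Z_t>\lambda\Big]\leq\Prob[Z_\tau\geq\lambda]\leq\frac{\gamma(T)^2}{\lambda^2}.
\end{equation}
Integrating over $\lambda$, we find $d(T)\leq\int_0^\infty\min\{1,\gamma(T)^2/\lambda^2\}\,d\lambda=2\gamma(T)\to0$.
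\end{proof}

Together, Theorems~\ref{thm:ver} and~\ref{thm:ex} solve Problem 1.

\begin{cor}\label{cor:main}
If $(\varphi,c)$ is admissible, then there is exactly one verification family. The control $u^*$ given by \eqref{eq:tau}--\eqref{eq:beta} with $v=\emptyset$ and $\eta=0$ intervenes finitely often on bounded time intervals, and
\begin{equation*}
J(u^*)=\sup_{u\in\mcU}J(u)=\E[Y^\emptyset_0].
\end{equation*}
When $\mcF_0$ is trivial, the last term is $Y^\emptyset_0$.
\end{cor}

\section{The running supremum of the family}\label{sec:sup}
In place of our condition c), \cite[Definition 3.2]{P} asks for the bound \eqref{eq:sup} below with $p=2$. We now determine the exponents for which admissibility implies this bound.

\begin{prop}
For an admissible pair, the verification family satisfies
\begin{equation}\label{eq:sup}
\sup_{v\in\mcV}\E\Big[\sup_{t\in[\theta_v,\infty]}|Y^v_t|^p\Big]<\infty
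\end{equation}
for every $p\in[1,2)$. If in addition $\sup_{u\in\mcU}\|\varphi(u)\|_r<\infty$ for some $r>2$, then \eqref{eq:sup} also holds for $p=2$.
\end{prop}

\begin{proof}
Write $Y^v=M^v+Z$. Doob's inequality bounds $\sup_t|M^v_t|$ in $L^2$, and \eqref{eq:tail} with $T=0$ bounds $\sup_tZ_t$ in $L^p$ for $p<2$, both uniformly in $v$. Under the additional assumption, the proof of Lemma~\ref{lem:max} gives $\|Z_\tau\|_r\leq2\sup_u\|\varphi(u)\|_r$. The tail in \eqref{eq:tail} is then $O(\lambda^{-r})$, which suffices for $p=2$.
\end{proof}

The proof of \cite[Proposition 4.1]{P} reaches $p=2$ without an additional assumption by applying Doob's inequality to each control separately and then taking the supremum over controls outside the expectation. The following example shows that the conclusion can fail.

\begin{example}\label{ex}
Let $\bbF$ be the augmented filtration of a Brownian motion $B$, and let $U=[0,1]$. Put
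\begin{equation*}
\Lambda_t:=\exp\Big(\int_0^t\frac{dB_s}{1-s}-\frac{t}{2(1-t)}\Big)\quad(t<1),\qquad\Lambda_t:=0\quad(t\geq1).
\end{equation*}
This is a continuous non-negative local martingale that starts at $1$ and ends at $0$. Hence $\E[\Lambda_\tau]\leq1$ for all $\tau\in\mcT$, and $\Prob[\sup_t\Lambda_t\geq\lambda]=1/\lambda$ for $\lambda\geq1$. Define $c\equiv1$, $\varphi(\emptyset):=0$ and $\varphi(\vecv):=\sqrt{\Lambda_{t_1}}$ for $\vecv\neq\emptyset$.

Condition (i) of Definition~\ref{def:adm} holds with $K=1$, and (iii) holds because interventions from time $1$ on do not change $\varphi$. After the first intervention, further ones only add cost. So for every control $v$ with finitely many interventions and every $k$, with or without a truncated horizon,
\begin{equation*}
\chi^{v,k}(t,b)=\E[\varphi(v)|\mcF_t]+\sqrt{\Lambda_t}\;\Prob[v=\emptyset|\mcF_t].
\end{equation*}
This is continuous in $t$, constant in $b$, and bounded in $L^2$ along stopping times. The pair is therefore admissible, both in our sense and in that of \cite{P}.

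Any family that satisfies the recursion has $Y^\emptyset_t\geq Y^{(t,b)}_t-1\geq\sqrt{\Lambda_t}-1$. Since $\E[\sup_t\Lambda_t]=\infty$, it follows that $\E[\sup_t|Y^\emptyset_t|^2]=\infty$.
\end{example}

\end{document}
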